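# Nested stratified sampling for the random vortex method on the two-dimensional torus

Claude

*Autonomous unpublished manuscript*

**Abstract** Random walk particle methods solve convection–diffusion equations by alternating a transport step with a Gaussian displacement. We consider nonlinear equations with singular interaction on the two-dimensional torus, including the Navier–Stokes and Keller–Segel equations. The viscosity and the time interval are fixed, the solution is smooth, and the initial particle density is positive. We sort $N$ particles along a Hilbert curve and stratify their displacements by repeated halving. The time step and the regularization of the interaction tend to zero as $N$ grows. We prove that the mean square error is $O(N^{-2}\log\log N)$ for smooth cost functions, whereas the classical method cannot beat the order $N^{-1}$ for nonconstant solutions. The error is $O(N^{-3/2}\log\log N)$ for indicators of sets of finite perimeter and $O(N^{-1-s}\log\log N)$ for costs in $H^s$, $0\le s<1$. No approximation by $N$ weighted points improves these last two exponents over the corresponding classes. With Richardson extrapolation, the same bounds are reached in $O(N^{1+\eta})$ operations, for any $\eta>0$.

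## 1 Introduction

A particle method represents the solution of a convection–diffusion equation by a cloud of points, which is carried by the velocity field and spread by a random walk. The best known example is Chorin's random vortex method [5] for viscous incompressible flow. It needs no mesh, but its sampling error decays slowly.

We work on $\mathbb T:=(\mathbb R/2\pi\mathbb Z)^2$, with the Lebesgue measure $dx$ normalized to total mass one. Given $\nu>0$ and a real $2\times2$ matrix $A$, a probability density $f$ evolves by

$$\partial_tf+\nabla\cdot(fv)=\nu\Delta f,\qquad v=A\nabla(-\Delta)^{-1}(f-1),\qquad f(\cdot,0)=f_0.\tag{1}$$

An antisymmetric $A$ gives the Navier–Stokes equations in vorticity form, and a positive multiple of the identity gives the Keller–Segel model. The interaction kernel has a singularity of order $1/|x|$. For a cost function $c$, the quantity $\int c(x)f(x,t)dx$ is estimated by the average of $c$ over $N$ particles. The estimator is biased, so we measure its quality by the mean square error (MSE).

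With independent displacements, convergence of the random vortex method was proved by Goodman [11] and by Long [18], whose error bound is of order $N^{-1/2}$ up to a logarithm. For unregularized vortices, Jabin and Wang [13] obtained a quantitative mean field limit, and the fluctuations are Gaussian of size $N^{-1/2}$ [28]. This corresponds to an MSE of order $N^{-1}$.

It has long been observed that sorting the particles and driving them with evenly spread numbers does better [14, 21]. The randomized version of this idea is Array-RQMC [15]; see [22] for recent experiments with interacting particles. In several dimensions, and for a fixed number of steps, the Hilbert sort gives an MSE of $o(N^{-1})$ [10]. A special point set gives $O(N^{-4/3})$ for Lipschitz models in dimension two [17], and conditional rates for Metropolis chains are given in [8].

Our starting point is the work of El Haddad, Lécot and L'Ecuyer [9] on simple stratified sampling. For chains whose components move independently, they bound the variance by $O(N^{-5/4})$ in dimension two. Their main example is the Gaussian random walk, which they motivate by its role in fractional step schemes. Three difficulties separate their result from such a scheme for (1). Convection couples the components, the number of steps tends to infinity, and the particles interact through a singular kernel. For interacting particles, the closest result that we know is that of Ben Rached, Haji-Ali, Tempone and Wilkosz [3]. They obtain a variance $O(N^{-2+\eta})$ for scalar McKean–Vlasov equations with smooth coefficients and costs. Their time grid is fixed, and the constant depends on the number of steps.

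The present paper treats the three difficulties together. For smooth solutions of (1) with $f_0>0$, we construct a fully discrete scheme whose MSE, measured against the exact solution, is $O(N^{-2}\log\log N)$ for smooth costs. For indicators of sets of finite perimeter, and for $H^s$ with $0\le s<1$, its MSE is optimal up to the factor $\log\log N$. To our knowledge, no rate better than that of Monte Carlo (MC) had been proved for a random vortex method. Our constants depend on the viscosity and on the time interval.

Several tools are borrowed. Halving a set by coloring a matching at random is standard in discrepancy theory [19], and the use of the Hilbert curve follows [10, 12, 17]. We subtract the accumulated noise as in [6] and measure the rest in a supremum norm of Fourier coefficients as in [16]. The quadratic term is handled by the symmetrization of Delort [7] and Schochet [24]. The time discretization is treated by Strang's expansion method [25] and by extrapolation as in [26].

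Section 2 describes the classical and the stratified schemes. Section 3 proves the upper and lower bounds. Section 4 applies them to three equations, and Sect. 5 concludes.

## 2 Particle Simulation

For $k\in\mathbb Z^2$, put $e_k(x):=e^{-ik\cdot x}$ and $\widehat\mu(k):=\int e_k\,d\mu$. A function $g$ is identified with the measure $g\,dx$, and $\|g\|$ is its norm in $L^2(dx)$. It has *degree at most* $L$, where $L\ge1$, if $\widehat g(k)=0$ for $|k|>L$. For a random variable $Y$, we write $\|Y\|_p:=(\mathbb E|Y|^p)^{1/p}$. The standard normal distribution function is $\Phi$.

Let $h$ be the time step and $t_n:=nh$. Fix a real smooth function $\chi$ on $[0,\infty)$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. The regularized velocity of a real measure $\mu$ is

$$v_h[\mu](x):=i\sum_{q\ne0}\kappa_h(q)\widehat\mu(q)e^{iq\cdot x},\qquad \kappa_h(q):=\chi(h|q|^2)\frac{Aq}{|q|^2}.\tag{2}$$

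This is a real vector field, and $v_0[f]$ is the velocity in (1). The image of $\mu$ under $x\mapsto x+hv_h[\mu](x)$ is denoted by $\mathcal T_h\mu$.

The positions at time $t_n$ are $X_1^n,\dots,X_N^n$, and $\mu^n$ is their empirical probability measure.

### 2.1 Classical Monte Carlo

The classical scheme is

$$X_j^{n+1}=X_j^n+hv_h[\mu^n](X_j^n)+\sqrt{2\nu h}\,Z_j^{n+1},$$

where the $Z_j^{n+1}$ are independent standard normal vectors, independent of the initial positions.

### 2.2 Nested Stratified Sampling

We take $N=2^m$ with $m$ even, and $h>1/N$.

Let $H:[0,1]\to[0,2\pi]^2$ be the Hilbert curve. We use two of its properties [12, 23]. First, $|H(t)-H(t')|^2\le C|t-t'|$. Second, for each $l$, it maps the $4^l$ intervals $[i4^{-l},(i+1)4^{-l}]$ onto the $4^l$ closed squares of the regular grid. The *key* of $x\in[0,2\pi)^2$ is $\min H^{-1}(x)$. A list of points is *sorted* if their keys are nondecreasing.

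A *move* of duration $s$ in the direction $\mathbf e\in\{(1,0),(0,1)\}$ is defined as follows, with $\sigma:=\sqrt{2\nu s}$.

(M1) Sort the particles and attach the whole list to the interval $[0,1)$.

(M2) For $l=0,\dots,m-1$, treat each dyadic interval $I$ of length $2^{-l}$. Divide its list into consecutive pairs. For each pair, an independent fair coin sends one member to the left half $I^-$ and the other to the right half $I^+$. The order is preserved in the two new lists.

(M3) Each interval of length $1/N$ now holds one particle $j$. Draw $U_j$ uniformly in that interval, independently, and displace the particle by $\sigma\Phi^{-1}(U_j)\mathbf e$.

By induction, every dyadic block of $2^l$ consecutive ranks has one member in each dyadic interval of length $2^{-l}$. A move is thus an Array-RQMC step with a random $(0,m,2)$-net in base 2. Each particle is used exactly once.

The *nested stratified sampling* (NSS) scheme goes from $t_n$ to $t_{n+1}$ in two stages.

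(S1) Displace each particle by $hv_h[\mu^n](X_j^n)$.

(S2) Let $J$ be the least integer with $s_*:=2^{-J}h\le1/N$, so that $J\ge1$ and $s_*>1/(2N)$. Perform $J+1$ *substeps*, of durations

$$h/2,\ h/4,\ \dots,\ 2^{-J}h,\ 2^{-J}h.$$

A substep consists of one move of that duration in each of the two directions.

Every move uses fresh random numbers. Because the durations decrease, the noise created by a substep is smoothed by those which follow it.

For initialization, cut $[0,2\pi)^2$ into $\sqrt N$ vertical strips of equal $f_0$-mass, and each strip into $\sqrt N$ rectangles of equal mass. Call the rectangles $Q_1,\dots,Q_N$. The $X_j^0$ are independent, with density $Nf_0$ on $Q_j$.

## 3 Theoretical Convergence

For classical MC, no choice of the time step or of the initial positions removes the sampling error.

**Proposition 1** *For the scheme of Sect. 2.1, let $k\ne0$ and $y:=2\nu t_n|k|^2/N$. Then*

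$$\mathbb E\big|\widehat{\mu^n}(k)-\widehat f(k,t_n)\big|^2\ge\frac y{1+y}\,|\widehat f(k,t_n)|^2.$$

*Proof* At each step, the average of the $N$ Gaussian displacements is independent of their deviations from that average. Convection commutes with translations. Hence $\mu^n$ is the translate of a random measure $\mu'$ by an independent centered Gaussian vector of covariance $(2\nu t_n/N)\mathrm{Id}$. With $a:=\mathbb E\widehat{\mu^n}(k)$, we get

$$|a|^2=e^{-y}|\mathbb E\widehat{\mu'}(k)|^2\le e^{-y}\,\mathbb E|\widehat{\mu^n}(k)|^2.$$

So the variance is at least $y|a|^2$. Finally, $y|a|^2+|a-z|^2\ge y|z|^2/(1+y)$ for all complex $a$ and $z$. □

For NSS, we fix an integer $r\ge1$, put

$$\varepsilon:=\frac{\sqrt{\log\log N}}N,$$

and make the following assumptions.

A1. Equation (1) has a solution $f\in C^\infty(\mathbb T\times[0,T])$, and $f_0$ is a strictly positive probability density.

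A2. $N$ is a sufficiently large power of 4.

A3. $\varepsilon\le h\le2\varepsilon^{1/r}$.

The threshold in A2 and the constants $C$ may depend on $f,\nu,A,\chi,T,r$. The constants may also depend on a moment exponent $p\ge2$ or a Sobolev exponent. They do not depend on $N,h,n,k$ or the cost function.

We use Burkholder's inequalities [4]: for martingale differences $Y_i$, the norms $\|\sum Y_i\|_p$ and $\|(\sum|Y_i|^2)^{1/2}\|_p$ are comparable, with constants depending only on $p$. With Minkowski's inequality, this gives

$$\Big\|\sum_iY_i\Big\|_p^2\le C\sum_i\|Y_i\|_p^2.\tag{3}$$

We first bound the error of one move, and then the noise accumulated over all the moves. We next show that the remaining error is $O(\varepsilon)$ in every Fourier coefficient.

**Lemma 1** *If $x_1,x_2,\dots$ is a finite sorted list and $\phi$ has degree at most $L$, then*

$$\sum_j|\phi(x_{j+1})-\phi(x_j)|^2\le CL^2\|\phi\|^2.$$

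*Proof* Choose $l$ with $L\le2^l<2L$. Partition the keys into the $4^l$ regular intervals, which correspond to the grid squares $Q$.

If two consecutive keys $t\le t'$ lie in the interval of $Q$, the corresponding term is at most $C(t'-t)\sup_Q|\nabla\phi|^2$. These terms total at most $C4^{-l}\sum_Q\sup_Q|\nabla\phi|^2$. The list enters and leaves each interval at most once, so the other terms total at most $4\sum_Q\sup_Q|\phi|^2$.

For $g$ of degree at most $L$, the rescaled embedding $H^2(Q)\subset L^\infty(Q)$ gives

$$\sum_Q\sup_Q|g|^2\le C4^l\sum_{i=0}^24^{-il}\|\nabla^ig\|^2\le CL^2\|g\|^2.$$

Apply this to $\phi$ and to the components of $2^{-l}\nabla\phi$. □

Consider one move from given positions $x_j$ to positions $X_j'$. Its error is

$$\delta(\phi):=\frac1N\sum_j\big(\phi(X_j')-\mathbb E\phi(X_j')\big).$$

**Lemma 2** *For one move and $p\ge2$, the following holds.*

1. *Each $U_j$ is uniform on $[0,1)$.*
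2. *If $\phi$ is bounded and measurable, then $\|\delta(\phi)\|_p^2\le CN^{-2}\sum_j\|\phi(X_j')\|_p^2$.*
3. *If $\phi$ has degree at most $L$, then $\|\delta(\phi)\|_p\le C\varepsilon\sigma L^2\|\phi\|$.*

*Proof* 1. Given the previous levels, a particle goes to either half with probability $1/2$.

2. For a dyadic interval $I$, let $Z_I$ be the image under $\Phi^{-1}$ of a uniform variable on $I$. Define

$$\phi_I(x):=\mathbb E\phi(x+\sigma Z_I\mathbf e),\qquad\psi_I:=\tfrac12(\phi_{I^-}-\phi_{I^+}),$$

so that $\phi_{I^\mp}=\phi_I\pm\psi_I$. Let $I_l(j)$ be the interval of length $2^{-l}$ holding particle $j$. Reveal the coins one at a time, level by level, and then the $U_j$. This writes $N\delta(\phi)$ as a sum of martingale differences, with square function

$$S^2=\sum_{|I|>1/N}\ \sum_{\text{pairs }(j,j')\text{ of }I}|\psi_I(x_j)-\psi_I(x_{j'})|^2+\sum_j|\phi(X_j')-\phi_{I_m(j)}(x_j)|^2.\tag{4}$$

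Let $S_j$ be the square function of the martingale $\phi_{I_0(j)}(x_j),\dots,\phi_{I_m(j)}(x_j),\phi(X_j')$. Then $S^2\le2\sum_jS_j^2$. Burkholder's inequalities give $\|N\delta(\phi)\|_p\le C\|S\|_p$ and $\|S_j\|_p\le C\|\phi(X_j')\|_p$, which proves the claim.

3. Put $d_I:=\|Z_I-Z_I'\|_p$, where $Z_I'$ is an independent copy. For independent $Z_{I^-}$ and $Z_{I^+}$, we have $\frac12\mathbb E|Z_{I^-}-Z_{I^+}|\le d_I$. Hence $\psi_I$, which has degree at most $L$, satisfies $\|\psi_I\|\le\sigma d_IL\|\phi\|$. The list of $I$ is sorted. By Lemma 1, its contribution to (4) is at most $C\sigma^2d_I^2L^4\|\phi\|^2$, whatever the coins.

Index the last sum of (4) by the intervals of length $1/N$, and use $\sup|\nabla\phi|\le CL^2\|\phi\|$. The term of $I$ then obeys the same bound in $L^{p/2}$. Therefore

$$\|S\|_p^2\le C\sigma^2L^4\|\phi\|^2\sum_{l=0}^m\sum_{|I|=2^{-l}}d_I^2.$$

It suffices to show that the inner sum is at most $C/l$ for $l\ge1$.

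By symmetry, consider $I=[i2^{-l},(i+1)2^{-l})\subset[0,1/2]$. The Gaussian tail estimate gives

$$(\Phi^{-1})'(u)\le\frac C{u\sqrt{\log(1/u)}},\qquad0<u\le\tfrac12.$$

For $i\ge1$, this yields $d_I^2\le Ci^{-2}/\log(2^l/(i+1))$. Splitting the sum at $i+1=2^{l/2}$ bounds it by $C/l$. For $i=0$ and $U$ uniform on $I$,

$$0\le\Phi^{-1}(2^{-l})-\Phi^{-1}(U)\le Cl^{-1/2}\log(2^{-l}/U).$$

The logarithm is a standard exponential variable, so $d_I^2\le C/l$. □

By the first part, each particle receives in (S2) a centered Gaussian displacement of covariance $2\nu h\,\mathrm{Id}$, as in classical MC.

We now add the errors of the moves. For $L=1,2,4,\dots$, let $c_L$ be the part of $c$ with frequencies $L/2<|k|\le L$. Let $c_>$ be the part with $|k|>\sqrt N$. Sums over $L$ always run over powers of two. Define

$$[c]_N:=\sum_{L\le\sqrt N}L\|c_L\|+\sqrt N\,\|c_>\|.\tag{5}$$

Number the moves made before $t_n$ by $b=1,2,\dots$. Let $\delta_b$ be the error of move $b$, centered conditionally on the past. Let $P_b$ be the convolution with its Gaussian law. Put $\delta_0(\phi):=\int\phi\,d\mu^0-\int\phi f_0\,dx$ and

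$$M^n(c):=\sum_{b\ge0}\delta_b(\phi_b),\qquad\phi_b:=\Big(\prod_{b'>b}P_{b'}\Big)c.\tag{6}$$

The functions $\phi_b$ are deterministic, so (6) is a sum of martingale differences.

**Lemma 3** *For the NSS scheme, we have:*

1. *For $n\ge0$ and all $k$, $\|M^n(e_k)\|_p\le C\varepsilon|k|$.*
2. *For $n\ge1$ and every trigonometric polynomial $c$,*

$$\|M^n(c)\|_2\le C\varepsilon[c]_N+CN^{-1/2}\Big(\mathbb E\int|c_>|^2d\mu^n\Big)^{1/2}.$$

*Proof* Since $f_0$ is bounded above and below, the rectangles $Q_j$ have diameter at most $CN^{-1/2}$. By independence, (3), and the Poincaré inequality on each rectangle,

$$\|\delta_0(e_k)\|_p\le C|k|/N,\qquad\|\delta_0(\phi)\|_2\le C\|\nabla\phi\|/N.\tag{7}$$

This settles $n=0$. For $n\ge1$, write $M^n=M'+M''$, where $M''$ consists of the two moves of the very last substep. Both parts vanish on constants.

Suppose first that $c=c_L$. Consider any other substep, of duration $s$, and let $\tau$ be the total duration of the substeps after it. By construction, $\tau\ge s\ge s_*$. For its two moves, $\|\phi_b\|\le e^{-\nu\tau L^2/4}\|c\|$, so Lemma 2 gives

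$$\|\delta_b(\phi_b)\|_p^2\le C\varepsilon^2L^4\|c\|^2\,s\,e^{-\nu\tau L^2/2}\le C\varepsilon^2L^4\|c\|^2\int_\tau^{\tau+s}e^{-\nu uL^2/4}du.$$

The intervals $(\tau,\tau+s)$ are disjoint and lie in $(1/(2N),\infty)$. Also, $\|\phi_0\|\le e^{-\nu L^2/(4N)}\|c\|$. By (3) and (7),

$$\|M'(c)\|_p\le C\varepsilon L\,e^{-\nu L^2/(16N)}\|c\|,\tag{8}$$

provided that $p=2$ or $c=e_k$.

If $L\le\sqrt N$, then $\sigma L\le C$ in the last substep, so $\|M''(c)\|_p\le C\varepsilon L\|c\|$. If $c=e_k$ with $|k|>\sqrt N$, the second part of Lemma 2 gives $\|M''(c)\|_p\le CN^{-1/2}\le C\varepsilon|k|$. This proves the first claim.

For general $c$, summing (8) over $L$ gives $\|M'(c)\|_2\le C\varepsilon[c]_N$. The same bound holds for $M''(c-c_>)$. For $M''(c_>)$, we use the second part of Lemma 2. The test functions of the two moves are $Pc_>$ and $c_>$, where $P$ is the convolution of the final move. Since $|Pc_>|^2\le P|c_>|^2$, both errors have second moment at most $CN^{-1}\mathbb E\int|c_>|^2d\mu^n$. □

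The deterministic counterpart of one time step is $\mathcal S_hg:=e^{\nu h\Delta}\mathcal T_hg$. We construct a function which solves this recursion to high accuracy.

**Lemma 4** *There are real functions $g_1,\dots,g_{r-1}\in C^\infty(\mathbb T\times[0,T])$, independent of $h$ and $N$, with zero mean and zero initial value, such that $F:=f+\sum_{i=1}^{r-1}h^ig_i$ has the following property. For small $h$ and $t_{n+1}\le T$, the Fourier coefficients $\theta_k^n$ of $F(t_{n+1})-\mathcal S_hF(t_n)$ satisfy*

$$|\theta_k^n|\le Ch^{r+1}|k|^{-4},\qquad k\ne0.\tag{9}$$

*Proof* Let $g$ be smooth in $x$ and in some parameters ranging over a compact box. Then $v_h[g]$ is jointly smooth in these variables and in $h\ge0$. For small $h$, the map $x\mapsto x+hv_h[g](x)$ is a diffeomorphism. Thus $\mathcal S_hg$ is also jointly smooth, up to $h=0$. Moreover $\mathcal S_0g=g$ and

$$\partial_h\mathcal S_hg|_{h=0}=\mathcal N(g):=\nu\Delta g-\nabla\cdot(g\,v_0[g]).$$

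Extend all functions of $t$ smoothly beyond $T$, keeping their means. Put $F_j:=f+\sum_{1\le i<j}h^ig_i$. For a smooth $g$ of zero mean, $z\in[0,1]$ and $t\in[0,T]$, we can write

$$(F_j+zg)(t+h)-\mathcal S_h\big((F_j+zg)(t)\big)=h\Psi(h,z,t),$$

where $\Psi$ is smooth and $\Psi(0,z,t)=\partial_t(f+zg)-\mathcal N(f+zg)$.

Call $h\Psi(h,0,t)$ the defect of $F_j$. We arrange by induction that it is $O(h^{j+1})$, together with all its derivatives in $x$. For $j=1$, this follows from (1). Suppose that the defect of $F_j$ is $h^{j+1}G+O(h^{j+2})$. The function $G$ is smooth, and it has zero mean because $\mathcal S_h$ preserves mass. Taking $z=h^j$ shows that the defect of $F_j+h^jg$ is

$$h^{j+1}\Big(G+\partial_tg-\nu\Delta g+\nabla\cdot\big(g\,v_0[f]+f\,v_0[g]\big)\Big)+O(h^{j+2}).$$

We choose $g=g_j$ so that the large parenthesis vanishes and $g_j(0)=0$. This is a linear heat equation whose lower order terms map $H^{a+1}$ boundedly into $H^a$ for every integer $a\ge0$. It has a smooth solution by the usual energy estimates, and that solution has zero mean. The bound on the defect of $F_r$ in $C^4(\mathbb T)$ gives (9). □

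Put $F^n:=F(t_n)$ and $\xi^n:=\mu^n-F^n$, and denote the Fourier coefficients of $\xi^n$ by $\xi_k^n$. Define

$$R_k^n:=\xi_k^n-M^n(e_k),\qquad\lambda_k:=e^{-\nu h|k|^2},\qquad w_k:=(1+h|k|^2)^{-2}.$$

Note that $\xi_0^n=R_0^n=R_k^0=0$ and $\sum_kw_k\le C/h$.

**Proposition 2** *Under A1–A3, for every $p\ge2$, all $k$ and all $t_n\le T$,*

$$\|R_k^n\|_p\le C\varepsilon w_k.$$

*Proof* Throughout, $k\ne0$.

*Step 1: the recursion.* Telescoping over the moves of one time step gives

$$\widehat{\mu^{n+1}}(k)-M^{n+1}(e_k)=\lambda_k\big(\widehat{\mathcal T_h\mu^n}(k)-M^n(e_k)\big).\tag{10}$$

Consequently,

$$R_k^{n+1}=\lambda_k(R_k^n+D_k^n)-\theta_k^n,\qquad D_k^n:=\widehat{\mathcal T_h\mu^n}(k)-\widehat{\mathcal T_hF^n}(k)-\xi_k^n.\tag{11}$$

Let $\Omega_n$ be the event that $|R_q^l|\le\varepsilon^{3/4}$ for all $q$ and all $0\le l\le n$. Let $\Omega_{-1}$ be the whole space. Put

$$\gamma_n:=\sup_q\|R_q^n1_{\Omega_{n-1}}\|_p.$$

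By Lemma 3, for $q\ne0$,

$$\|\xi_q^n1_{\Omega_n}\|_p\le C\varepsilon|q|+\gamma_n,\qquad\|\xi_q^n1_{\Omega_n}\|_{2p}\le|q|\beta_q,\qquad\beta_q:=C\varepsilon+\frac{\varepsilon^{3/4}}{|q|}.\tag{12}$$

Let $\sum'$ denote summation over $0<|q|<h^{-1/2}$. Since $h\ge\varepsilon$,

$$h\Big({\sum}'\beta_q\Big)^2\le C{\sum}'\beta_q^2\le C\Big(\frac{\varepsilon^2}h+\varepsilon^{3/2}\log\frac1h\Big)\le C\varepsilon.\tag{13}$$

*Step 2: symmetrization.* We claim that, for $0<|q|\le|q'|$,

$$|\kappa_h(q)+\kappa_h(q')|\le C\frac{|q+q'|}{|q||q'|}\,1_{\{h|q|^2<1\}}.\tag{14}$$

The left side vanishes if $h|q|^2\ge1$. Otherwise, write the sum as

$$\chi(h|q'|^2)\big(\kappa_0(q)+\kappa_0(q')\big)+\big(\chi(h|q|^2)-\chi(h|q'|^2)\big)\kappa_0(q).$$

The first term is handled by the identity

$$\Big|\frac q{|q|^2}+\frac{q'}{|q'|^2}\Big|=\frac{|q+q'|}{|q||q'|}.$$

For the second, we need the difference of the values of $\chi$ to be at most $C|q+q'|/|q'|$. If $|q'|\ge2|q|$, this holds because $|q+q'|\ge|q'|/2$. If not, then $h|q'|^2\le4$, and the difference is at most $Ch|q'||q+q'|$. This proves (14).

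For $k'\in\mathbb Z^2$, consider the finite sum over nonzero $q$ and $q'$

$$B(k'):=\sum_{q+q'=k'}\kappa_h(q)\xi_q^n\xi_{q'}^n=\frac12\sum_{q+q'=k'}\big(\kappa_h(q)+\kappa_h(q')\big)\xi_q^n\xi_{q'}^n.$$

Since $\beta_q$ decreases with $|q|$, Hölder's inequality and (12)–(14) give

$$\|B(k')1_{\Omega_n}\|_p\le C|k'|{\sum}'\beta_q^2\le C\varepsilon|k'|.\tag{15}$$

*Step 3: the convection error.* Put $u:=v_h[\xi^n]$ and $\zeta:=\exp(-ihk\cdot v_h[F^n])$. The norm $\|g\|_*:=\sum_q(1+|q|)|\widehat g(q)|$ is submultiplicative, and it is uniformly bounded on $F^n$ and $v_h[F^n]$. Hence

$$\|\zeta\|_*+\|\zeta F^n\|_*\le Ce^{Ch|k|},\qquad\|\zeta-1\|_*\le Ch|k|e^{Ch|k|}.$$

We have $\widehat{\mathcal T_h\mu^n}(k)=\int e_k\zeta e^{-ihk\cdot u}d\mu^n$ and $\widehat{\mathcal T_hF^n}(k)=\int e_k\zeta F^ndx$. So $D_k^n$ is the sum of four terms:

$$\begin{aligned}
D^{(1)}&=\int e_k(\zeta-1)\,d\xi^n=\sum_q\widehat{(\zeta-1)}(q)\,\xi^n_{k-q},\\
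D^{(2)}&=-ih\int e_k\zeta\,(k\cdot u)F^ndx=h\sum_{q\ne0}k\cdot\kappa_h(q)\,\xi_q^n\,\widehat{\zeta F^n}(k-q),\\
D^{(3)}&=-ih\int e_k\zeta\,(k\cdot u)\,d\xi^n=h\sum_q\widehat\zeta(q)\,k\cdot B(k-q),\\
D^{(4)}&=\int e_k\zeta\,\big(e^{-ihk\cdot u}-1+ihk\cdot u\big)\,d\mu^n.
\end{aligned}$$

We estimate their $L^p$ norms on $\Omega_n$, using $|k-q|\le|k|(1+|q|)$ and $|\kappa_h(q)|\le C/|q|$. By (12), the first two are at most $Che^{Ch|k|}|k|(\varepsilon|k|+\gamma_n)$. By (15), the third is at most $Che^{Ch|k|}\varepsilon|k|^2$. For the fourth, $|D^{(4)}|\le\frac12h^2|k|^2\sup|u|^2$ and $\|1_{\Omega_n}\sup|u|\|_{2p}\le C\sum'\beta_q$. By (13), its norm is at most $Ch\varepsilon|k|^2$.

Since $\lambda_k^{1/2}e^{Ch|k|}$ is bounded, we conclude that

$$\|\lambda_kD_k^n1_{\Omega_n}\|_p\le Ch\lambda_k^{1/2}\big(|k|\gamma_n+\varepsilon|k|^2\big).\tag{16}$$

*Step 4: stability.* By A3 and (9), $|\theta_k^l|\le Ch\varepsilon|k|^{-4}$. The events $\Omega_l$ decrease, so iterating (11) gives

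$$\|R_k^n1_{\Omega_{n-1}}\|_p\le C\varepsilon+Ch\sum_{l<n}\lambda_k^{(n-l)/2}\big(|k|\gamma_l+\varepsilon|k|^2\big).$$

Diffusion absorbs the powers of $|k|$, because $h|k|^2\sum_{j\ge1}\lambda_k^{j/2}\le2/\nu$. With the Cauchy–Schwarz inequality for the terms in $\gamma_l$, we obtain

$$\gamma_n^2\le C\varepsilon^2+Ch\sum_{l<n}\gamma_l^2.$$

The discrete Gronwall lemma gives $\gamma_n\le C\varepsilon$. One more use of (11) and (16) yields

$$\|R_k^n1_{\Omega_{n-1}}\|_p\le C\varepsilon\big(\lambda_k^{1/2}(1+h|k|^2)+|k|^{-4}\big)\le C\varepsilon w_k.\tag{17}$$

*Step 5: the exceptional event.* By (17) and Markov's inequality,

$$\mathbb P(\Omega_{n-1}\setminus\Omega_n)\le\sum_k(C\varepsilon^{1/4}w_k)^p\le C\varepsilon^{p/4}/h.$$

There are at most $T/h$ steps, so $\mathbb P(\Omega_n^c)\le C\varepsilon^{p/4-2}$. The events do not depend on $p$. Replacing $p$ by $8p+8$ gives $\mathbb P(\Omega_n^c)\le C\varepsilon^{2p}$.

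On the whole space, (10), Lemma 3 and the smoothness of $F$ give

$$\|R_k^n\|_{2p}\le\lambda_k(1+C\varepsilon|k|)+C|k|^{-4}\le Cw_k.$$

Hölder's inequality then gives $\|R_k^n1_{\Omega_{n-1}^c}\|_p\le C\varepsilon w_k$. Together with (17), this completes the proof. □

We can now prove the main result.

**Theorem 1** *Under A1–A3, for every $c\in L^2(\mathbb T)$ and $0<t_n\le T$, the NSS scheme satisfies*

$$\mathbb E\Big|\frac1N\sum_jc(X_j^n)-\int c\,\Big(f+\sum_{i=1}^{r-1}h^ig_i\Big)(x,t_n)\,dx\Big|^2\le C\,\frac{\log\log N}{N^2}\,[c]_N^2.$$

*In particular, the variance of the estimator obeys the same bound.*

*Proof* Since $\mathbb EM^n(e_k)=0$, the measure $\mathbb E\mu^n$ has Fourier coefficients $\widehat{F^n}(k)+\mathbb ER_k^n$. By Proposition 2, their absolute sum is at most $C+C\varepsilon/h\le C$. Thus $\mathbb E\mu^n$ has a bounded density, and

$$\mathbb E\int|g|^2d\mu^n\le C\|g\|^2\quad\text{for all }g\in L^2(\mathbb T).\tag{18}$$

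Both sides of the claimed inequality are therefore continuous in $c\in L^2(\mathbb T)$. We may assume that $c$ is a trigonometric polynomial. Then

$$\int c\,d\xi^n=M^n(c)+\sum_{k\ne0}\widehat c(-k)R_k^n.$$

By Lemma 3 and (18), $\|M^n(c)\|_2\le C\varepsilon[c]_N$. By Proposition 2 and the Cauchy–Schwarz inequality, the second term has $L^2$ norm at most

$$C\varepsilon\sum_{k\ne0}|\widehat c(k)|w_k\le C\varepsilon\Big(\sum_{L\le\sqrt N}L\|c_L\|+h^{-1/2}\|c_>\|\Big)\le C\varepsilon[c]_N.\qquad\square$$

To remove the terms $g_i$, put $n_0:=\lfloor T\varepsilon^{-1/r}\rfloor$. For $i=1,\dots,r$, run NSS up to time $T$ with step $T/(in_0)$, and call the final empirical measure $\mu_{(i)}$. Define

$$\overline\mu:=\sum_{i=1}^r\alpha_i\mu_{(i)},\qquad\alpha_i:=\frac{(-1)^{r-i}\,i^r}{i!\,(r-i)!}.$$

For $r=1$, this is a single run with equal weights. For a random measure $\mu$, write

$$\mathrm{MSE}(\mu,c):=\mathbb E\Big|\int c\,d\mu-\int c(x)f(x,T)dx\Big|^2.$$

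We use the norms $\|c\|_{H^s}^2:=\sum_k(1+|k|^2)^s|\widehat c(k)|^2$.

**Corollary 1** *Under A1 and A2, the following holds.*

1. *If $s>1$, then $\mathrm{MSE}(\overline\mu,c)\le C\|c\|_{H^s}^2N^{-2}\log\log N$.*
2. *If $0\le s<1$, then $\mathrm{MSE}(\overline\mu,c)\le C\|c\|_{H^s}^2N^{-1-s}\log\log N$.*
3. *If $c$ is an indicator function with $\int|c(x+y)-c(x)|dx\le\Pi|y|$ for all $y$, then $\mathrm{MSE}(\overline\mu,c)\le C\,\Pi\,N^{-3/2}\log\log N$. This covers all sets of finite perimeter.*
4. *Given the initial positions, $\overline\mu$ is computed in $O(N^{1+2/r})$ operations. Arithmetic, comparisons of keys, random draws, and evaluations of $\exp$, $\chi$ and $\Phi^{-1}$ are counted at unit cost.*

*Proof* For large $N$, all $r$ time steps satisfy A3. The weights satisfy $\sum_i\alpha_i=1$ and $\sum_i\alpha_ii^{-j}=0$ for $1\le j<r$. Theorem 1 and the triangle inequality give $\mathrm{MSE}(\overline\mu,c)\le C\varepsilon^2[c]_N^2$.

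The first two claims follow from $\|c_L\|\le CL^{-s}\|c\|_{H^s}$ and $\|c_>\|\le N^{-s/2}\|c\|_{H^s}$.

In the third case, Parseval's identity gives $\sum_k|e^{ik\cdot y}-1|^2|\widehat c(k)|^2\le\Pi|y|$. Averaging over $|y|\le1/K$ gives $\sum_{|k|>K}|\widehat c(k)|^2\le C\Pi/K$. Hence $[c]_N\le C\Pi^{1/2}N^{1/4}$.

Finally, there are $O(N^{1/r})$ time steps. In each, direct evaluation of (2) at all particles costs $O(N/h)=O(N^{1+1/r})$. The $O(\log N)$ moves cost $O(N\log N)$ each. □

The exponents in the second and third claims are optimal. Lower bounds of this kind go back to Bakhvalov [1] for Sobolev classes, and to Beck [2] and Montgomery [20] for discs. We give a proof that allows signed weights, so that it applies to $\overline\mu$ with $N$ replaced by $rN$.

**Proposition 3** *Under A1, let $\mu$ be any random real measure supported on at most $N$ points.*

1. *For each $s\ge0$, there is a real $c$ with $\|c\|_{H^s}\le1$ and $\mathrm{MSE}(\mu,c)\ge C^{-1}N^{-1-s}$.*
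2. *There is a disc of radius at most one whose indicator $c$ satisfies $\mathrm{MSE}(\mu,c)\ge C^{-1}N^{-3/2}$.*

*Proof* Put $\xi:=\mu-f(\cdot,T)$. Choose an integer $K\le C\sqrt N$ with $d_K:=(2K+1)^2\ge2N\sup f$. Consider the trigonometric polynomials with frequencies in $[-K,K]^2$. Those which vanish on the support of $\mu$ form a space of dimension at least $d_K-N$. Let $(\phi_i)$ be an orthonormal basis of it, and put $\psi:=d_K^{-1}\sum_i|\phi_i|^2$.

For an orthonormal basis of the full space, the sum of the squared moduli is identically $d_K$. So $0\le\psi\le1$. Also, $\int(1-\psi)dx\le N/d_K$, which gives $\int\psi f(\cdot,T)dx\ge1/2$. Since $\int\psi\,d\mu=0$ and $\|\psi\|\le1$, every realization satisfies

$$\sum_{k\in[-2K,2K]^2}|\widehat\xi(k)|^2\ge\frac14.\tag{19}$$

1. By (19), some $k$ with $|k|\le C\sqrt N$ has $\mathbb E|\widehat\xi(k)|^2\ge1/(CN)$. One of the functions $\cos(k\cdot x)$ and $\sin(k\cdot x)$, divided by $(1+|k|^2)^{s/2}$, has the required property.

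2. Let $\mathcal B(x,\varrho)$ be the disc of center $x$ and radius $\varrho$. For $k\ne0$, the Fourier coefficients of the indicator of $\mathcal B(0,\varrho)$ are $\varrho J_1(\varrho|k|)/(2\pi|k|)$. By the asymptotics of the Bessel function $J_1$, the integral of their square over $0<\varrho<1$ is at least $C^{-1}(1+|k|)^{-3}$. This bound also holds for $k=0$. Parseval's identity and (19) give

$$\int_0^1\!\!\int_{\mathbb T}|\xi(\mathcal B(x,\varrho))|^2dx\,d\varrho\ge C^{-1}N^{-3/2}.$$

Take expectations and choose $x$ and $\varrho$. □

*Remark 1* The density itself can be recovered. For $\eta>0$, let $f_N(x):=\sum_{|k|\le N^{\eta/3}}\widehat{\overline\mu}(k)e^{ik\cdot x}$. Since $[e_k]_N\le2|k|$, each coefficient has root mean square error at most $C\varepsilon|k|$. Summing these errors and using the smoothness of $f$ gives

$$\Big\|\sup_x|f_N(x)-f(x,T)|\Big\|_2\le C_\eta\,N^{-1+\eta}\sqrt{\log\log N}.$$

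The same bound holds for the velocity $v_0[f_N]$, because $\kappa_0$ is bounded.

## 4 Examples

### 4.1 Diffusion

If $A=0$, there is no convection, and (11) holds with $F=f$ and $R_k^n=0$. The estimator is unbiased. The proof of Theorem 1 then needs only $h>1/N$ in place of A3. For the indicator of a rectangle, the variance is $O(N^{-3/2}\log\log N)$, with a constant independent of the number of steps. For the analogous problem in the plane, the bound of [9] for simple stratified sampling is $O(nN^{-5/4})$ after $n$ steps.

### 4.2 The Navier–Stokes Equations

Let $\omega_0$ be any smooth vorticity on $\mathbb T$ with zero mean. The equations

$$\partial_t\omega+v\cdot\nabla\omega=\nu\Delta\omega,\qquad v=(\partial_2\psi,-\partial_1\psi),\qquad-\Delta\psi=\omega,$$

have a global smooth solution [27]. Choose $\Gamma>\sup|\omega_0|$ and put

$$f:=1+\frac\omega\Gamma,\qquad A:=\Gamma\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

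Then A1 holds for every $T$, without a smallness condition on $\omega_0$. The particles are identical vortices on a uniform neutralizing background.

By Corollary 1, smooth averages of the vorticity have MSE $O(N^{-2}\log\log N)$. The circulation around a domain of finite perimeter has MSE $O(N^{-3/2}\log\log N)$. For $r=1$, the regularization length $\sqrt h$ is of the order of the mean distance between vortices, up to a factor $(\log\log N)^{1/4}$.

### 4.3 The Keller–Segel Model

For $A=a\,\mathrm{Id}$ with $a>0$, equation (1) is the parabolic–elliptic Keller–Segel model. The proofs use neither incompressibility nor a sign condition on the interaction. So Corollary 1 holds for every $a$ and every smooth positive $f_0$, on any closed time interval on which the solution remains smooth.

## 5 Conclusion

Sorting and stratification retain their benefit inside a fractional step scheme for (1), despite the singular interaction and the growing number of steps. For smooth solutions and smooth costs, the MSE drops from order $N^{-1}$ to $O(N^{-2}\log\log N)$, at a cost that can be made nearly linear in $N$. For indicators of sets of finite perimeter, and for $H^s$ with $0\le s<1$, the rates are optimal up to $\log\log N$.

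The analysis is restricted to the two-dimensional torus, and its constants are not uniform as $\nu\to0$. It applies to the randomization of Sect. 2.2 and makes no claim about scrambled Sobol′ points. No numerical experiments were carried out. Bounds uniform in the viscosity, domains with walls, and three-dimensional flows are natural next questions.

## References

1. Bakhvalov, N.S.: On the approximate calculation of multiple integrals (1959). English translation: J. Complexity **31**, 502–516 (2015)
2. Beck, J.: Irregularities of distribution. I. Acta Math. **159**, 1–49 (1987)
3. Ben Rached, N., Haji-Ali, A.-L., Tempone, R., Wilkosz, L.: Forward propagation of low discrepancy through McKean–Vlasov dynamics. arXiv:2409.09821
4. Burkholder, D.L.: Distribution function inequalities for martingales. Ann. Probab. **1**, 19–42 (1973)
5. Chorin, A.J.: Numerical study of slightly viscous flow. J. Fluid Mech. **57**, 785–796 (1973)
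6. Da Prato, G., Debussche, A.: Two-dimensional Navier–Stokes equations driven by a space-time white noise. J. Funct. Anal. **196**, 180–210 (2002)
7. Delort, J.-M.: Existence de nappes de tourbillon en dimension deux. J. Amer. Math. Soc. **4**, 553–586 (1991)
8. Du, J., Dick, J., Pan, Z., Zhu, H.: Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431
9. El Haddad, R., Lécot, C., L'Ecuyer, P.: Simple stratified sampling for simulating multi-dimensional Markov chains
10. Gerber, M., Chopin, N.: Sequential quasi Monte Carlo. J. R. Stat. Soc. B **77**, 509–579 (2015)
11. Goodman, J.: Convergence of the random vortex method. Comm. Pure Appl. Math. **40**, 189–220 (1987)
12. He, Z., Owen, A.B.: Extensible grids: uniform sampling on a space filling curve. J. R. Stat. Soc. B **78**, 917–931 (2016)
13. Jabin, P.-E., Wang, Z.: Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. Invent. Math. **214**, 523–591 (2018)
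14. Lécot, C.: Quasi-random walk methods. RIMS Kôkyûroku **1240** (2001)
15. L'Ecuyer, P., Lécot, C., Tuffin, B.: A randomized quasi-Monte Carlo simulation method for Markov chains. Oper. Res. **56**, 958–975 (2008)
16. Le Jan, Y., Sznitman, A.-S.: Stochastic cascades and 3-dimensional Navier–Stokes equations. Probab. Theory Related Fields **109**, 343–366 (1997)
17. Li, Y., Wang, W., Deng, K., Liu, J.S.: Stratification and optimal resampling for sequential Monte Carlo. Biometrika **109**, 181–194 (2022)
18. Long, D.-G.: Convergence of the random vortex method in two dimensions. J. Amer. Math. Soc. **1**, 779–804 (1988)
19. Matoušek, J.: Geometric Discrepancy. Springer, Berlin (1999)
20. Montgomery, H.L.: Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis. AMS, Providence (1994)
21. Morokoff, W.J., Caflisch, R.E.: A quasi-Monte Carlo approach to particle simulation of the heat equation. SIAM J. Numer. Anal. **30**, 1558–1573 (1993)
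22. Netterdon, L., Montanaro, V., Torrilhon, M., Gorji, H.: Variance reduction in the Fokker–Planck particle method for rarefied gases using quasi-random numbers. arXiv:2601.14461
23. Sagan, H.: Space-Filling Curves. Springer, New York (1994)
24. Schochet, S.: The weak vorticity formulation of the 2-D Euler equations and concentration-cancellation. Comm. Partial Differential Equations **20**, 1077–1104 (1995)
25. Strang, G.: Accurate partial difference methods. II. Non-linear problems. Numer. Math. **6**, 37–46 (1964)
26. Talay, D., Tubaro, L.: Expansion of the global error for numerical schemes solving stochastic differential equations. Stochastic Anal. Appl. **8**, 483–509 (1990)
27. Temam, R.: Navier–Stokes Equations and Nonlinear Functional Analysis, 2nd edn. SIAM, Philadelphia (1995)
28. Wang, Z., Zhao, X., Zhu, R.: Gaussian fluctuations for interacting particle systems with singular kernels. Arch. Ration. Mech. Anal. **247** (2023)
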